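\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Comment}
\newcommand{\RR}{\mathbb R}
\newcommand{\UU}{\mathbb U}
\newcommand{\cU}{\mathcal U}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cE}{\mathcal E}
\newcommand{\XX}{\mathcal X}
\renewcommand{\hat}{\widehat}

\begin{document}

\title[Couplings for quantile regression processes]{Couplings for Quantile Regression Processes with Nearly as Many Series Terms as Observations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Uniform inference in series quantile regression (QR) rests on coupling the coefficient process with a pivotal or a Gaussian process. For a general dictionary of $m$ terms with Euclidean norm at most $\zeta_m$, the couplings of Belloni, Chernozhukov, Chetverikov and Fern\'andez-Val require $m^3\zeta_m^2$ and $m^7\zeta_m^6$, respectively, to be small relative to the sample size $n$. We obtain both couplings, direction by direction and uniformly in the quantile index, for every dictionary whose weighted Lebesgue constant grows more slowly than any power of $n$. Local support is not needed. The error bound has two terms, and for the pivotal coupling neither can be improved by a power of $n$.

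As an application, gradient bootstrap confidence bands for the whole conditional quantile function are valid with $m\le n^{1-\varepsilon}$ Fourier or additive spline terms, and with $m^2\le n^{1-\varepsilon}$ polynomial terms. The earlier conditions involved $m^4$ and $m^5$. The proof uses an exact change of measure at the QR fit in place of maximal inequalities over the parameter space.
\end{abstract}

\maketitle

\section{Introduction}

Let $Q(u,x)$ be the $u$-th quantile of an outcome $Y$ given covariates $X=x$. The QR-series estimator of this function is $Z(x)'\hat\beta(u)$, where $Z(x)$ is a dictionary of $m$ functions and $\hat\beta(u)$ is the estimator of Koenker and Bassett \cite{KB}. Belloni, Chernozhukov, Chetverikov and Fern\'andez-Val \cite{BCCF} built an inference theory for it on two couplings of the process $\sqrt n(\hat\beta(\cdot)-\beta(\cdot))$. Write $\zeta_m=\sup_x\|Z(x)\|$. Their pivotal coupling (Theorem 2 there) assumes $m^3\zeta_m^2=o(n^{1-\varepsilon})$, and their Gaussian coupling (Theorem 5 there) assumes $m^7\zeta_m^6=o(n^{1-\varepsilon})$. Their results on $t$-statistics and confidence bands all inherit at least the first condition. By contrast, the standard error of the estimator is small as soon as $\zeta_m^2/n$ is small. This paper closes that gap, up to a factor $n^\varepsilon$, for a large class of dictionaries.

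The first set of results concerns the coefficient process. Let $r(u)$ be the error of either coupling. We prove that for every vector $\ell$, with high probability,
\begin{equation}\label{eq:intro}
\sup_u|\ell'r(u)|\le n^{o(1)}\big(\eta^{1/2}\|\ell\|+\eta\|\ell\|_*\big).
\end{equation}
Here $\|\ell\|_*$ is a weighted $L^1$ norm of the representer of $\ell$. In the usual cases $\eta$ is of the order of $\zeta_m/\sqrt n$ plus the approximation error. The only growth condition is $\eta\lesssim n^{-\varepsilon}$. The only structural condition is that a weighted Lebesgue constant is $n^{o(1)}$. Without that condition, the same proof gives both couplings in the Euclidean norm when $m^2\zeta_m^2\lesssim n^{1-\varepsilon}$.

The second set of results concerns linear functionals. We obtain couplings for $t$-statistic processes and prove that gradient bootstrap bands are asymptotically exact. For bands on $(u,x)\mapsto Q(u,x)$, the quantity that must be at most $n^{1-\varepsilon}$ changes as follows.
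\begin{center}
\medskip
\begin{tabular}{lccc}
\hline
Dictionary & \cite{BCCF} & \cite{CFS} & This paper\\
\hline
Tensor-product splines & $m^4$ & $m^3$ & $m$\\
Additive splines & $m^4$ & not covered & $m$\\
Fourier series & $m^4$ & not covered & $m$\\
Polynomials & $m^5$ & not covered & $m^2$\\
\hline
\end{tabular}
\medskip
\end{center}

The closest later work is that of Cattaneo, Feng and Shigida \cite{CFS}, on bases locally supported on a quasi-uniform partition. Up to logarithms, they obtain uniform Bahadur representations when $m^2=o(n)$, or $m=o(n)$ for piecewise polynomials, and uniform inference when $m^3=o(n)$. Chao, Volgushev and Cheng \cite{CVC} had earlier used local support to weaken the conditions for weak convergence. Luo and Zhou \cite{LZ} allow general bases and dependent data at a single quantile index. Their Gaussian approximation for QR needs $m$ below $n^{1/4}$. Chiang, Galvao, Wei and Wu \cite{CGWW} study the particular design of two-way fixed effects. For least squares, the role of the Lebesgue constant is known from Huang \cite{H03}, Belloni, Chernozhukov, Chetverikov and Kato \cite{BCCK}, and Chen and Christensen \cite{CC}.

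The usual proofs bound the empirical score uniformly over a neighborhood of $\beta(u)$, which costs powers of $m$ unless the dictionary is local. We work at the estimator only, in three steps.
\begin{enumerate}
\item An exact change of measure shows that the score at the fit concentrates as it would at a fixed point, except for a contribution from the interpolated observations.
\item A dual certificate, built from observations near the fit, shows that the criterion grows in the sup norm.
\item This growth bounds the probability that given observations are interpolated, which controls the exception in step (1).
\end{enumerate}

Several ingredients come from elsewhere. The change of measure is a relative of the exact density formula in \cite{KB}, which Portnoy \cite{P12} used in fixed dimension. The response of the fit to one observation is also exploited by Gibbs, Cherian and Cand\`es \cite{GCC}. The certificate uses the golfing scheme of Gross \cite{G11}, in the Bernoulli form of \cite{CLMW}, and a chaining bound in the style of \cite{RV}. The continuity argument and the notation $\prec$ come from random matrix theory \cite{EKYY}. For the Gaussian coupling we combine the dyadic scheme of \cite{KMT} with the martingale embedding of Eldan, Mikulincer and Zhai \cite{EMZ}. This replaces Yurinskii's coupling, whose recent refinements are given in \cite{CMU}.

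{\bf Plan of the paper.} Section \ref{sec:frame} gives the setting and verifies the conditions for standard dictionaries. Section \ref{sec:coef} states the couplings, Section \ref{sec:func} applies them to functionals, and Section \ref{sec:ex} shows that \eqref{eq:intro} is sharp. The proofs are in the appendices.

{\bf Notation.} The Euclidean and operator norms are both written $\|\cdot\|$. The symbols $\lesssim$ and $\asymp$ hide constants that do not depend on $n$. An event holds \emph{with overwhelming probability} (w.o.p.) if, for every $D$, its probability exceeds $1-n^{-D}$ for large $n$. We write $a\prec b$ if $|a|\le n^\tau b$ w.o.p.\ for every fixed $\tau>0$. Such a bound holds \emph{on} an event if it holds after $a$ is multiplied by the indicator of that event. These statements are uniform in nonrandom parameters, so they survive maxima over $n^{O(1)}$ parameter values.

\section{The Series Framework}\label{sec:frame}

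\subsection{Model and Estimator}
The setting is that of \cite{BCCF}. We have $Y=Q(U,X)$, where $U$ is uniform on $(0,1)$ and independent of $X\in\XX$, and $Q(\cdot,x)$ is strictly increasing. The model and the dictionary $Z\colon\XX\to\RR^m$ may change with $n$. Fix a compact set $\cU\subset(0,1)$. Let $\rho_u(z)=(u-1\{z<0\})z$ and $Z_i=Z(X_i)$, and define
\begin{align*}
\beta(u)&\in\arg\min_b E\big[\rho_u(Y-Z(X)'b)-\rho_u(Y)\big],\\
\hat\beta(u)&\in\arg\min_b\sum_{i=1}^n\rho_u(Y_i-Z_i'b).
\end{align*}
Our results hold for any choice of the sample minimizers. Let $f(y|x)$ and $F(y|x)$ be the conditional density and distribution function of $Y$. Put
\[
\Sigma=E[Z(X)Z(X)'],\qquad J(u)=E\big[f(Q(u,X)|X)Z(X)Z(X)'\big],
\]
and $\hat\Sigma=n^{-1}\sum_iZ_iZ_i'$. The approximation error is
\[
R_m=\sup_{u\in\cU,\,x\in\XX}|Q(u,x)-Z(x)'\beta(u)|.
\]

\subsection{Main Regularity Conditions}\mbox{}

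\noindent{\bf Condition S.} {\it There is a constant $c>0$ such that:
\begin{itemize}
\item[S.1] The pairs $(X_i,U_i)$, $i\le n$, are i.i.d.\ copies of $(X,U)$.
\item[S.2] For each $x$, the density $f(\cdot|x)$ is at most $1/c$. On the interval $[Q(\min\cU,x)-c,\,Q(\max\cU,x)+c]$ it is at least $c$ and is $(1/c)$-Lipschitz.
\item[S.3] The eigenvalues of $\Sigma$ lie in $[c,1/c]$.
\end{itemize}}
This follows from Conditions S.1--S.3 of \cite{BCCF} when the conditional supports of $Y$ are intervals.

An \emph{envelope} is a measurable function $\omega>0$ with $\omega(x)\ge\|Z(x)\|$. Given an envelope, define
\begin{gather*}
\|\ell\|_*=\sup_{u\in\cU}E\big[\omega(X)\,|\ell'J^{-1}(u)Z(X)|\big],\\
\Lambda_m=\sup_{x\in\XX}\frac{\|Z(x)\|_*}{\omega(x)},\qquad
\eta=\frac{\sup_x\omega(x)}{\sqrt n}+R_m .
\end{gather*}

\noindent{\bf Condition L.} {\it For some envelope and some $\varepsilon>0$, $\Lambda_m\prec1$ and $\eta\lesssim n^{-\varepsilon}$.}
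\medskip

Let $\Pi_u$ be the least squares projection onto the span of $Z$ under the measure $f(Q(u,x)|x)\,dP_X(x)$. When $\omega$ is constant, we write $\Lambda_m^0$ for $\Lambda_m$. It is comparable to the largest sup-norm operator norm of the $\Pi_u$, which is the ordinary Lebesgue constant.

\begin{lemma}[Verification of Condition L]\label{lem:leb}
Suppose that Condition S holds and $m\le n$. Splines have fixed order and uniform knots, and $d$ is fixed except in (ii).
\begin{itemize}
\item[(i)] Let $Z$ span tensor-product splines on $[0,1]^d$, and let the density $f_X$ be bounded above and away from zero. Then $\Lambda^0_m\lesssim1$.
\item[(ii)] Let $Z$ span $V_1+\dots+V_d$, where $V_k$ is a spline space in $x_k\in[0,1]$, and let each coordinate of $Z$ belong to some $V_k$. Suppose that the univariate and bivariate marginal densities of $X$ are uniformly bounded, and that the univariate ones are uniformly bounded away from zero. Then $\Lambda^0_m\lesssim d^{3/2}$.
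\item[(iii)] Let $Z$ be the orthonormal trigonometric system of degree at most $N$ in each variable on the $d$-torus. Suppose that $f_X$ is bounded away from zero, and that the functions $g_u(x)=f_X(x)f(Q(u,x)|x)$ lie in a fixed H\"older ball of order $s>d$. Then $\Lambda_m^0\lesssim(\log n)^{ds/(s-d)}$.
\item[(iv)] Let $Z$ be the orthonormal Legendre system of degree at most $N$ in each variable on $[-1,1]^d$, with $f_X$ and $g_u$ as in (iii). Then $\Lambda_m\lesssim(\log n)^{ds/(s-d)}$ for the envelope $\omega(x)=C\sqrt m\prod_k(1-x_k^2+N^{-2})^{-1/4}$.
\end{itemize}
\end{lemma}

In cases (i)--(iii) we take $\omega=\zeta_m\asymp\sqrt m$, and in (ii) we may let $d=n^{o(1)}$ grow. In case (iv), $\sup\omega\asymp\zeta_m\asymp m$. The nonconstant envelope matters there, because the ordinary Lebesgue constant of Legendre series grows like $\sqrt m$.

\begin{lemma}[Approximation error]\label{lem:approx}
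Suppose that Condition S holds, and let $a_m=\sup_{u\in\cU}\inf_b\sup_x|Q(u,x)-Z(x)'b|$. If $(\Lambda^0_m)^2a_m\to0$, then $R_m\lesssim\Lambda_m^0a_m$.
\end{lemma}

\section{Asymptotic Theory for the Coefficient Process}\label{sec:coef}

\subsection{Pivotal Coupling}
The process
\[
\UU(u)=\frac1{\sqrt n}\sum_{i=1}^nZ_i(u-1\{U_i\le u\})
\]
has a known law given the covariates. The following is the main result.

\begin{theorem}[Pivotal Coupling]\label{thm:piv}
Suppose that Conditions S and L hold. Then
\[
\sqrt n\big(\hat\beta(u)-\beta(u)\big)=J^{-1}(u)\UU(u)+r(u),
\]
where, for every nonrandom $\ell\in\RR^m$,
\begin{equation}\label{eq:main}
\sup_{u\in\cU}|\ell'r(u)|\prec\eta^{1/2}\|\ell\|+\eta\|\ell\|_* .
\end{equation}
In particular, $\sup_u|Z(x)'r(u)|\prec\eta^{1/2}\omega(x)$ for every $x\in\XX$.
\end{theorem}

When $\omega\asymp\sqrt m$ and $R_m\lesssim\sqrt{m/n}$, the linearization error of the estimated quantile function is thus $n^{o(1)}(m/n)^{3/4}$. This is the Bahadur--Kiefer order for a sample quantile of $n/m$ observations.

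\subsection{Resampling Based on the Pivotal Coupling}
Let $\UU^*$ be defined like $\UU$, with i.i.d.\ uniform variables $U_i^*$ that are independent of the data. The gradient bootstrap \cite{PWY,BCCF} computes
\[
\hat\beta^*(u)\in\arg\min_b\Big\{\sum_{i=1}^n\rho_u(Y_i-Z_i'b)-\sqrt n\,\UU^*(u)'b\Big\}.
\]

\begin{theorem}[Gradient Bootstrap]\label{thm:boot}
Suppose that Conditions S and L hold. Then w.o.p.\ these minimizers exist for all $u\in\cU$, and \eqref{eq:main} holds for
\[
r(u)=\sqrt n\big(\hat\beta^*(u)-\hat\beta(u)\big)-J^{-1}(u)\UU^*(u).
\]
\end{theorem}

\subsection{Gaussian Coupling}
No further condition is needed to pass to a Gaussian process.

\begin{theorem}[Gaussian Coupling]\label{thm:gauss}
Suppose that Conditions S and L hold. On an extension of the probability space there is a continuous process $G$, not depending on $\ell$, with the following properties. Given $(X_i)_{i\le n}$, it is centered Gaussian with covariance $\hat\Sigma(u_1\wedge u_2-u_1u_2)$. Moreover, \eqref{eq:main} holds for
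\[
r(u)=\sqrt n\big(\hat\beta(u)-\beta(u)\big)-J^{-1}(u)G(u).
\]
\end{theorem}

\subsection{Arbitrary Dictionaries}
As a by-product, the proof gives a result with no restriction on $\Lambda_m$.
\medskip

\noindent{\bf Condition E.} {\it For the envelope $\omega=1\vee\|Z\|$ and some $\varepsilon>0$, $m\eta\lesssim n^{-\varepsilon}$.}

\begin{theorem}[Couplings in the Euclidean Norm]\label{thm:euc}
Under Conditions S and E, Theorems \ref{thm:piv}--\ref{thm:gauss} hold with \eqref{eq:main} replaced by $\sup_{u\in\cU}\|r(u)\|\prec\sqrt{m\eta}$.
\end{theorem}

\begin{remark}[Comparison and limitations]
Condition E asks that $m^2\zeta_m^2/n$ and $mR_m$ be polynomially small. It is therefore implied by the growth conditions of each of Theorems 2 and 5 in \cite{BCCF}. Our bounds leave factors $n^{o(1)}$ unspecified. We do not claim that the rate in Theorem \ref{thm:gauss} is the best among all Gaussian couplings; in fixed dimension it is not \cite{P12}. We also do not treat dictionaries that satisfy neither L nor E. \qed
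\end{remark}

\section{Linear Functionals}\label{sec:func}

Consider a family of functionals $\theta(u,w)$, $(u,w)\in I\subset\cU\times\mathcal W$, estimated by $\ell(w)'\hat\beta(u)$ with nonrandom loadings $\ell(w)\ne0$. Let
\[
\sigma^2(u,w)=u(1-u)\,\ell(w)'J^{-1}(u)\Sigma J^{-1}(u)\ell(w)/n .
\]
Define $\hat\sigma$ by replacing $\Sigma$ with $\hat\Sigma$, and $J(u)$ with Powell's estimator
\[
\hat J(u)=\frac1{2nh}\sum_{i=1}^n1\{|Y_i-Z_i'\hat\beta(u)|\le h\}Z_iZ_i'.
\]

\noindent{\bf Condition U.} {\it The following hold uniformly on $I$, with the $\varepsilon$ of Condition L, decreased if necessary.
\begin{itemize}
\item[U.1] The set of vectors $\ell(w)/\|\ell(w)\|$ contains an $n^{-2}$-net of size $n^{O(1)}$.
\item[U.2] $\eta\|\ell(w)\|_*\lesssim n^{-\varepsilon}\|\ell(w)\|$.
\item[U.3] $\sqrt n\,|\theta(u,w)-\ell(w)'\beta(u)|\lesssim n^{-\varepsilon}\|\ell(w)\|$.
\item[U.4] $h+\eta/h\lesssim n^{-\varepsilon}$.
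\end{itemize}}
Parts U.1 and U.3 are implied by Condition U of \cite{BCCF}. To check U.2, use
\begin{equation}\label{eq:dual}
\|\ell\|_*\le\Lambda_m\sup\{\ell'b:\ |Z(x)'b|\le\omega(x)\text{ for all }x\}.
\end{equation}
This follows by considering $b=J^{-1}(u)E[Z\,\omega\,\mathrm{sign}(\ell'J^{-1}(u)Z)]$.

\subsection{Couplings for $t$-Statistic Processes}
Define
\[
t(u,w)=\frac{\ell(w)'\hat\beta(u)-\theta(u,w)}{\hat\sigma(u,w)},\qquad
t^*(u,w)=\frac{\ell(w)'(\hat\beta^*(u)-\hat\beta(u))}{\hat\sigma(u,w)}.
\]
For an $\RR^m$-valued process $S$, put $t_S(u,w)=\ell(w)'J^{-1}(u)S(u)/(\sqrt n\,\sigma(u,w))$.

\begin{theorem}[Couplings for $t$-Statistics]\label{thm:t}
Under Conditions S, L and U,
\[
\sup_I|t-t_{\UU}|+\sup_I|t-t_G|+\sup_I|t^*-t_{\UU^*}|\prec n^{-\varepsilon/2}.
\]
\end{theorem}

\subsection{Uniform Confidence Bands}
Fix $\alpha\in(0,1)$, and let $k^*$ be the $(1-\alpha)$ quantile of $\sup_I|t^*|$ given the data.

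\begin{theorem}[Uniform Confidence Bands]\label{thm:band}
Under Conditions S, L and U,
\[
P\big(|\ell(w)'\hat\beta(u)-\theta(u,w)|\le k^*\hat\sigma(u,w)\text{ for all }(u,w)\in I\big)\to1-\alpha .
\]
\end{theorem}

\begin{remark}[Fourier series and polynomials]
Consider case (iii) of Lemma \ref{lem:leb}. By \eqref{eq:dual} and Bernstein's inequality for trigonometric polynomials, $\|\ell\|_*\prec\|\ell\|$ for the loadings of $Q(u,x)$ and of its partial derivatives. So U.2 adds no restriction for these functionals.

Suppose also that the functions $Q(u,\cdot)$ lie in a H\"older ball of any order $s_0>0$. For polynomially growing $m$, Lemma \ref{lem:approx} gives $R_m\prec m^{-s_0/d}$. With $h=\eta^{1/2}$, the band for $Q$ is then valid whenever
\[
n^{d/(d+2s_0)+\varepsilon}\le m\le n^{1-\varepsilon}
\]
for some $\varepsilon>0$. Under the restriction $m^4=o(n)$, this range is empty unless $s_0>3d/2$.

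In case (iv), the classical estimate of the Christoffel function \cite{N79} gives $\|Z(x)\|\asymp\omega(x)$. So U.2 again adds no restriction for $Q(u,x)$. \qed
\end{remark}

\section{An Example}\label{sec:ex}

This section shows that both terms in Theorem \ref{thm:piv} are needed. Let $X$ be uniform on $\{1,\dots,m\}$ with $m\le n^{1-\varepsilon}$, and let $Z(x)=\sqrt m\,e_x$, where $e_x$ is a coordinate vector. Let $Y$ be standard exponential and independent of $X$, and let $\cU=\{1/2\}$. With $\omega=\sqrt m$ we have $J=\mathrm{Id}/2$, $\Lambda_m=2$ and $\eta=\sqrt{m/n}$. The unit vector $\ell_k=k^{-1/2}(e_1+\dots+e_k)$ has $\|\ell_k\|_*=2\sqrt k$.

Take as the fit in cell $j$ the upper sample median $M_j$. Then
\[
r_j=\sqrt{n/m}\,(M_j-\log2)-2\sqrt{m/n}\sum_{i:X_i=j}\big(\tfrac12-1\{U_i\le\tfrac12\}\big).
\]
By Kiefer's limit theorem for the Bahadur remainder \cite{K67}, $\eta^{-1/2}r_1$ has a nondegenerate limit law. So the first term in \eqref{eq:main} cannot be reduced by a power of $n$.

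Now condition on the cell sizes $N_j$, which are all of order $n/m$ w.o.p. The $r_j$ are then independent. Each $M_j$ is distributed as a sum of independent exponentials with means $1/i$, $\lceil N_j/2\rceil\le i\le N_j$. Comparison with an integral gives $E[M_j]-\log2\asymp1/N_j$, and $\mathrm{var}(M_j)\lesssim1/N_j$. Hence $\ell_k'r$ has conditional mean of order $\eta\|\ell_k\|_*$ and bounded conditional variance. By the Cauchy--Schwarz inequality, the second term in \eqref{eq:main} cannot be reduced by a power of $n$ either.

If $\eta\|\ell_k\|_*\to\infty$, then $\sqrt n\,\ell_k'(\hat\beta-\beta)$ diverges in probability. So Condition U.2 is sharp up to the factor $n^{-\varepsilon}$.

Finally, add a point $x_0$ of probability $n^{-2}$ with $Z(x_0)=\sqrt m\,\ell_k$. Shift the law of $Y$ at $x_0$ so that its median is $Z(x_0)'\beta$. Then $\zeta_m=\sqrt m$, $R_m=0$ and $\Lambda_m^0\asymp\sqrt k$. With probability tending to one $x_0$ is not sampled, so the standardized error at $x_0$ diverges when $km/n\to\infty$. Thus some restriction on the Lebesgue constant is unavoidable once $m^2/n\to\infty$.

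\appendix

\section{Proofs of Lemmas \ref{lem:leb} and \ref{lem:approx}}

\begin{proof}[Proof of Lemma \ref{lem:leb}]
Huang \cite[Theorem A.1 and Lemma 5.1]{H03} shows that the projection onto tensor-product splines, under a density bounded above and away from zero, is bounded in the sup norm uniformly in the number of knots. This gives (i).

For (ii) we use the smoothing effect of conditional expectations, as in backfitting theory \cite{MLN}. Let $|\chi|\le1$, and write $\Pi_u\chi=\sum_kv_k$ with $v_k\in V_k$ by grouping the coordinates of $Z$. By S.3, $\sum_kE[v_k^2]\lesssim1$. If $\Pi_{u,k}$ is the weighted projection onto $V_k$, then
\[
v_k=\Pi_{u,k}\Big(\chi-\sum_{l\ne k}v_l\Big).
\]
The argument may be replaced by its weighted conditional expectation given $X_k$. By the density bounds, that is at most $1+C\sum_l(E[v_l^2])^{1/2}\lesssim\sqrt d$ in absolute value. The univariate case of Huang's theorem gives $\sup|v_k|\lesssim\sqrt d$. Summing over $k$ proves (ii).

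We prove (iii) and (iv) together. Put $v=1$ in case (iii), and $v(t)=(1-t^2+N^{-2})^{-1/4}$ in case (iv).

\noindent{\bf Step 1} (Univariate bounds). Let $p_j$ be the univariate orthonormal functions of degree at most $N$. Let $\kappa_k$ be the kernel of the projection onto degrees below $k$, where $1\le k\le N+1$. We claim that
\begin{equation}\label{eq:uni}
|p_j|\lesssim v,\qquad\int v^2\lesssim1,\qquad\int|\kappa_k(t,t')|v(t')\,dt'\lesssim v(t)\log n .
\end{equation}
For Fourier series the last bound is the estimate for the Dirichlet kernel. For the standard Legendre polynomials $P_k$, the bounds on Jacobi polynomials in \cite[Theorem 7.32.2]{S75} give $|P_k|\lesssim k^{-1/2}v$ and
\[
|P_{k-1}(t)-tP_k(t)|=(1-t^2)|P_k'(t)|/k\lesssim k^{-1/2}\sqrt{1-t^2}\,v(t).
\]
Insert these in the Christoffel--Darboux formula
\[
\kappa_k(t,t')=\frac k2\,\frac{P_k(t)P_{k-1}(t')-P_{k-1}(t)P_k(t')}{t-t'}.
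\]
With $t=\cos\vartheta$ and $t'=\cos\vartheta'$, we get
\[
\frac{|\kappa_k(t,t')|}{v(t)v(t')}\lesssim1+\frac{\sin\vartheta+\sin\vartheta'}{|\cos\vartheta-\cos\vartheta'|}\lesssim\frac1{|\vartheta-\vartheta'|}.
\]
The same ratio is also $O(N)$. Since $v(t')^2|dt'|\le|d\vartheta'|$, \eqref{eq:uni} follows.

\noindent{\bf Step 2} (Polynomial weights). Let $\Pi$ be the unweighted projection onto the span of $Z$, and let $T_g$ be the operator $\chi\mapsto\Pi(g\chi)$ on that span. Write $\|\cdot\|_\omega$ for the operator norm induced by $\sup|\chi|/\omega$. The kernel of $T_{g_u}^{-1}\Pi$ is $Z(x)'J^{-1}(u)Z(y)$, so $\Lambda_m\lesssim\sup_u\|T_{g_u}^{-1}\Pi\|_\omega$.

Let $g$ be a polynomial of degree at most $D$ in each variable, trigonometric in case (iii), with values in a fixed compact interval of $(0,\infty)$. As in \cite{DMS}, choose a polynomial $\pi$ of degree $K\asymp\log n$ that is within $1/n$ of $z\mapsto1/z$ on this interval. By the Cauchy--Schwarz inequality, $\|(T_g^{-1}-\pi(T_g))\Pi\|_\omega\lesssim m/n\le1$.

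Write $\Pi=\sum_{S\subset\{1,\dots,d\}}\Pi^S$, where $\Pi^S$ keeps degrees at most $N-KD$ in the variables in $S$, and the remaining degrees in the other variables. On the range of $\Pi^S$, up to $K$ multiplications by $g$ do not exceed degree $N$ in the variables in $S$. Hence, for each fixed $x_S$, the operator $\pi(T_g)$ acts there as $\pi(T_{g(x_S,\cdot)})$ in the other variables. The latter operator has bounded $L^2$ norm.

Both its input and its output involve only degrees above $N-2KD$ in those variables, and so only $O((KD)^{d-|S|})$ basis functions. If $|\chi(x)|\le\prod_kv(x_k)$, then by \eqref{eq:uni} each coefficient of $\Pi^S\chi(x_S,\cdot)$ is at most $C(\log n)^{|S|}\prod_{k\in S}v(x_k)$. The Cauchy--Schwarz inequality now gives
\[
|\pi(T_g)\Pi^S\chi(x)|\lesssim(KD)^{d-|S|}(\log n)^{|S|}\prod_kv(x_k).
\]
Therefore $\|T_g^{-1}\Pi\|_\omega\lesssim(D\log n)^d$.

\noindent{\bf Step 3} (H\"older weights). By Jackson's theorem, there is such a $g$ with $\sup|g-g_u|\lesssim D^{-s}$. We have
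\[
T_{g_u}^{-1}\Pi=T_g^{-1}\Pi+T_g^{-1}\Pi\,(g-g_u)\,T_{g_u}^{-1}\Pi .
\]
Take $D$ to be a large multiple of $(\log n)^{d/(s-d)}$. The last term then has at most half the norm of the left side, and the claim follows.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:approx}]
Consider the continuous map
\[
b\mapsto b-J^{-1}(u)E\big[Z\,(F(Z'b|X)-u)\big].
\]
Suppose that $\sup|Z'b-Q(u,\cdot)|\le a\le c$. By S.2, the error function of the image of $b$ is $\Pi_uQ(u,\cdot)-Q(u,\cdot)+O(\Lambda_m^0a^2)$, which is $O(\Lambda_m^0(a_m+a^2))$. If $a$ is a large multiple of $\Lambda_m^0a_m$, the map therefore preserves the nonempty compact convex set of such $b$.

Brouwer's theorem gives a fixed point. It is a stationary point of the convex population criterion, and the Hessian there is positive definite. So it equals $\beta(u)$.
\end{proof}

\section{Proofs for Section \ref{sec:coef}}

We often use Bernstein's inequality in the following form \cite{T12}. Let $M_i$ be independent centered matrices or vectors of dimension $n^{O(1)}$. If $\|M_i\|\le b$, and both $\|\sum E[M_iM_i']\|$ and $\|\sum E[M_i'M_i]\|$ are at most $v$, then $\|\sum M_i\|\prec\sqrt v+b$.

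Put $\Gamma=1$ under Condition L, and $\Gamma=\sqrt m$ under Condition E. In both cases $\Gamma^2\eta\lesssim n^{-\varepsilon}$. Also $\eta\gtrsim\sqrt{m/n}$, since $\zeta_m^2\ge\operatorname{tr}\Sigma$. Let
\[
x_i=Z_i/\sqrt n,\qquad\omega_i=\omega(X_i)/\sqrt n,\qquad\text{so that }\|x_i\|\le\omega_i\le\eta .
\]
Until Section \ref{sec:final}, $u\in\cU$ is fixed and omitted from the notation. Let $f_i$ and $F_i$ be the density and distribution function of $Y_i$ given $X_i$. Define
\begin{gather*}
Q_i=Q(u,X_i),\quad z_i=Z_i'\beta,\quad\phi_i=f_i(Q_i),\quad\psi_i=u-1\{Y_i\le Q_i\},\\
H=\sum_i\phi_ix_ix_i',\qquad\mu=\sum_ix_i(F_i(z_i)-u),\\
\|v\|_n=\max_i|x_i'v|/\omega_i,\qquad L(q)=\sum_j\omega_j|x_j'H^{-1}q| .
\end{gather*}
Bernstein's inequality gives $\|H-J\|+\|\hat\Sigma-\Sigma\|\prec\eta$. So w.o.p.\ the eigenvalues of $H$ and $\hat\Sigma$ are of order one. Using $q=\sum_j\phi_jx_jx_j'H^{-1}q$, we then have, for all $q$ and $v$,
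\begin{equation}\label{eq:norms}
|q'v|\lesssim L(q)\|v\|_n,\quad\|q\|\lesssim L(q)\lesssim\Omega\|q\|,\quad\|v\|_n\le\|v\|\lesssim\Omega\|v\|_n .
\end{equation}
Here $\Omega=(\sum_j\omega_j^2)^{1/2}\le\sqrt n$, and $\Omega\lesssim\sqrt m$ under Condition E.

\begin{lemma}[Design bounds]\label{lem:design}
We have $\max_iL(x_i)/\omega_i\prec\Gamma$, $\|H^{-1}\mu\|_n\prec\Gamma\eta$ and $\|\mu\|\prec\sqrt m\,\eta$. Under Condition L, also $L(\ell)\prec\|\ell\|_*$ for every nonrandom $\ell$.
\end{lemma}

\begin{proof}
The summands of $\mu$ are centered by the definition of $\beta$, and $|F_i(z_i)-u|\lesssim\eta$. So Bernstein's inequality gives the bound on $\|\mu\|$. Under Condition E, the other two bounds follow from \eqref{eq:norms}.

Assume Condition L, and let $L_0(q)=\sum_j\omega_j|x_j'J^{-1}q|$. For nonrandom $\ell$, this sum has mean at most $\|\ell\|_*$. Its terms are nonnegative and at most $C\eta^2\|\ell\|\lesssim\|\ell\|_*$. So $L_0(\ell)\prec\|\ell\|_*$. Conditioning on $X_i$ and treating the term $j=i$ separately, we obtain from Bernstein's inequality
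\[
L_0(x_i)\prec\omega_i,\qquad x_i'J^{-1}\mu\prec\eta\,\omega_i .
\]
Let $T=\mathrm{Id}-J^{-1}H$, so that $\|T\|\prec\eta$. Simultaneously for all $q$ and $v$,
\begin{align*}
L_0(T'q)&\le L_0(q)+\sum_i\phi_i|x_i'J^{-1}q|\,L_0(x_i)\prec L_0(q),\\
\|Tv\|_n&\le\Big(1+C\max_iL_0(x_i)/\omega_i\Big)\|v\|_n\prec\|v\|_n .
\end{align*}
Choose a constant $K$ such that $\|T\|^K\le1/n$ w.o.p. The claims follow from \eqref{eq:norms} and the identities
\[
H^{-1}=\sum_{k<K}T^kJ^{-1}+T^KH^{-1},\qquad T^kJ^{-1}=J^{-1}(T')^k.\qedhere
\]
\end{proof}

Let $g$ be either $0$ or $\UU^*$. Hoeffding's inequality gives $\|H^{-1}g\|_n\prec1$. By a diagonal argument, a bound $a\prec b$ implies $|a|\le n^{o(1)}b$ w.o.p.\ for some nonrandom factor $n^{o(1)}$. Until Section \ref{sec:final}, we condition on values of $(X_i,U_i^*)_{i\le n}$ for which the preceding bounds hold in this form.

For $\lambda>0$, let $\delta=\delta_\lambda$ be the unique minimizer of
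\[
\Phi_\lambda(v)=\sum_i\rho_u(Y_i-z_i-x_i'v)-g'v+\tfrac\lambda2v'Hv .
\]
Define the fitted values $t_i=z_i+x_i'\delta$, the signs $s_i=\mathrm{sign}(Y_i-t_i)$, and the set of interpolated observations $\cB=\{i:s_i=0\}$. The first-order condition is
\begin{equation}\label{eq:foc}
\sum_ix_i\big(u-1\{Y_i<t_i\}-b_i\big)+g=\lambda H\delta,\qquad0\le b_i\le1\{i\in\cB\}.
\end{equation}
It implies that, for all $\Delta\in\RR^m$,
\begin{equation}\label{eq:excess}
\Phi_\lambda(\delta+\Delta)-\Phi_\lambda(\delta)\ge\cE(\Delta)+\tfrac\lambda2\Delta'H\Delta,
\end{equation}
where
\[
\cE(\Delta)=\sum_{j\notin\cB}\big(s_jx_j'\Delta-|Y_j-t_j|\big)_+ .
\]

\subsection{A Change of Measure at the Fit}
Put $\chi_i(y,t)=1\{y<t\}-1\{y\le Q_i\}$ and
\[
\xi_i=\chi_i(Y_i,t_i)-(F_i(t_i)-u).
\]
The next lemma holds in finite samples, for any dimension and any design.

\begin{lemma}[Change of measure]\label{lem:wald}
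(a) Given $\delta$ and $(s_i)_{i\le n}$, the variables $Y_i$, $i\notin\cB$, are independent. The density of $Y_i$ is proportional to $f_i(y)1\{s_i(y-t_i)>0\}$.

(b) For all nonrandom $\theta_1,\dots,\theta_n\in[-1,1]$,
\[
E\exp\Big(\sum_i\theta_i\xi_i-\sum_i\theta_i^2|F_i(t_i)-u|-3\sum_{i\in\cB}|\theta_i|\Big)\le1 .
\]
\end{lemma}

\begin{proof}
{\bf Step 1} (Moving one response). Fix all responses except $y_i$. Let $\delta^+$ and $\delta^-$ minimize the criterion with its $i$-th loss replaced by $-ux_i'v$ and by $(1-u)x_i'v$, respectively. Put $t^\pm=z_i+x_i'\delta^\pm$. Comparing the two criteria gives $t^-\le t^+$.

A local minimizer of a strictly convex function is its global minimizer. Therefore $s_i=1$ if and only if $y_i>t^+$, and then $\delta=\delta^+$. Likewise $s_i=-1$ if and only if $y_i<t^-$, and then $\delta=\delta^-$. For $y_i\in[t^-,t^+]$ we have $t_i=y_i$.

In particular, $\delta$ and all the signs are constant on each of the two half-lines. So the law of $Y_i$, given $\delta$, the signs and the other responses, is the stated truncated law, or the point mass at $t_i$ if $s_i=0$. This law is a function of $\delta$ and the signs alone, which proves (a).

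\noindent{\bf Step 2} (Tilted kernels). Let $M_i(t)=\int e^{\theta_i\chi_i(y,t)}f_i(y)\,dy$. For $y\ne t$, let
\[
p_i(y,t)=e^{\theta_i\chi_i(y,t)}f_i(y)/M_i(t),
\]
and put $\tilde F_i(t)=\int_{-\infty}^tp_i(y,t)\,dy$. We drop the index $i$ in the next two displays. For $t<Q$,
\[
M=1+(e^{-\theta}-1)(u-F),\quad\tilde F=\frac FM,\quad\tilde F'=\frac{(1-u+ue^{-\theta})f}{M^2}.
\]
For $t\ge Q$,
\[
M=1+(e^{\theta}-1)(F-u),\quad\tilde F=1-\frac{1-F}M,\quad\tilde F'=\frac{(u+(1-u)e^{\theta})f}{M^2}.
\]
Thus $\tilde F_i$ is an absolutely continuous distribution function, with the displayed density $\tilde F_i'$. Complete the definition of $p_i$ by setting $p_i(t,t)=\tilde F_i'(t)$.

\noindent{\bf Step 3} (The identity). Fix the responses other than $y_i$. For any measurable $\Psi\ge0$,
\[
\int\Psi(\delta(y))\,p_i(y_i,t_i(y))\,dy_i=\int\Psi(\delta(y))\,\tilde F_i'(y_i)\,dy_i .
\]
Indeed, by Step 1 both sides equal
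\[
\Psi(\delta^-)\tilde F_i(t^-)+\int_{t^-}^{t^+}\Psi(\delta(y))\tilde F_i'(y_i)\,dy_i+\Psi(\delta^+)(1-\tilde F_i(t^+)).
\]
In the product $\prod_jp_j(y_j,t_j(y))$, the factors with $j\ne i$ depend on $y_i$ only through $\delta(y)$. We may therefore replace the factors one at a time, and obtain
\[
\int\prod_ip_i(y_i,t_i(y))\,dy=\int\prod_i\tilde F_i'(y_i)\,dy=1 .
\]
Since $M_i\le e^{|\theta_i|}$, we have $p_i(t,t)\ge e^{\theta_i\chi_i(t,t)-3|\theta_i|}f_i(t)/M_i(t)$. Also
\[
\log M_i(t)\le\theta_i(F_i(t)-u)+\theta_i^2|F_i(t)-u|.
\]
Inserting these two bounds in the identity proves (b).
\end{proof}

\subsection{Growth of the Criterion and Interpolated Observations}
Fix $\tau\in(0,\varepsilon/10)$. Let $A=n^\tau$ and $\cA=\{\|\delta\|_n\le A\}$. On $\cA$ we have $|t_j-Q_j|\le A\eta$ for all $j$. Constants may depend on $\tau$, but not on $\lambda$.

\begin{lemma}[Growth in the sup norm]\label{lem:growth}
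With overwhelming probability, either $\cA$ fails or
\begin{equation}\label{eq:growth}
\|\Delta\|_n\le A^2\Gamma\eta+\frac{C\,\cE(\Delta)}{A\eta}\qquad\text{for all }\Delta\in\RR^m .
\end{equation}
\end{lemma}

\begin{proof}
We write each $\pm x_i$, up to a negligible error, as a nonnegative combination of vectors $s_jx_j$ whose residuals are small.

\noindent{\bf Step 1} (Balanced signs). For $v\in\RR^m$, define the nonnegative numbers
\[
c_j(v)=\phi_j\Big(\frac{(x_j'v)_+}{1-u}1\{s_j=1\}+\frac{(x_j'v)_-}{u}1\{s_j=-1\}\Big).
\]
We claim that, on $\cA$,
\begin{equation}\label{eq:balance}
\sup_{\|v\|\le1}\Big\|\sum_jc_j(v)s_jx_j-Hv\Big\|\prec A\eta .
\end{equation}
Replace $s_j$ by $\mathrm{sign}(Y_j-Q_j)$ throughout. This changes the left side by at most $C\|\sum_jx_jx_j'1\{|Y_j-Q_j|\le A\eta\}\|$, which is $\prec A\eta$ by Bernstein's inequality. After the replacement, the left side equals
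\[
\frac1{u(1-u)}\sup_{\|a\|,\|v\|\le1}\sum_j\phi_j\psi_j\,(x_j'a)\,\rho_u(x_j'v).
\]
Write $|a|_x=\max_j|x_j'a|\le\eta\|a\|$. The $\psi_j$ are independent, bounded and centered, and $\|\hat\Sigma\|\lesssim1$. So this process has sub-Gaussian increments for the metric $C(|a-\tilde a|_x+|v-\tilde v|_x)$.

Let $\gamma$ be a standard Gaussian vector. By the dual Sudakov inequality \cite[Section 3.3]{LT}, the logarithm of the $\epsilon$-covering number of the unit ball in $|\cdot|_x$ is at most $C(E|\gamma|_x/\epsilon)^2\lesssim\eta^2\epsilon^{-2}\log n$. For $\epsilon<1/n$ we use the volume bound $m\log(3/\epsilon)$ instead. The diameter is $O(\eta)$ and the entropy integral is $O(\eta\log^{3/2}n)$. The tail form of Dudley's inequality shows that the supremum is $\prec\eta$. This proves \eqref{eq:balance}.

\noindent{\bf Step 2} (Fresh randomness). Condition on $\delta$ and the signs. Suppose that $\cA$ holds and that the left side of \eqref{eq:balance} is at most $A^{-1/2}$. Both events are determined by the conditioning variables.

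Let $K=\lceil3/\tau\rceil$, $\pi_j=A\eta\,\omega_j$ and $\nu_j=K\pi_j/c$. By Lemma \ref{lem:wald}(a) and S.2, the events $\{|Y_j-t_j|\le\nu_j\}$, $j\notin\cB$, are independent and have probabilities at least $K\pi_j$. On an extended space there are therefore independent Bernoulli$(\pi_j)$ variables $I_{jk}$, for $j\notin\cB$ and $0\le k<K$, such that $I_{jk}=1$ implies $|Y_j-t_j|\le\nu_j$.

\noindent{\bf Step 3} (The certificate). Starting from $q_0=\pm x_i$, define
\[
w_{jk}=c_j(H^{-1}q_k)\,I_{jk}/\pi_j,\qquad q_{k+1}=q_k-\sum_{j\notin\cB}w_{jk}s_jx_j .
\]
Note that $c_j(H^{-1}q_k)\lesssim|x_j'H^{-1}q_k|\lesssim\omega_j\|q_k\|$. Given the earlier rounds, it follows that
\[
0\le w_{jk}\lesssim\frac{\|q_k\|}{A\eta},\quad
\sum_jE[w_{jk}^2]\,\omega_j^2\lesssim\frac{\|q_k\|^2}A,\quad
\sum_jE[w_{jk}]\,\omega_j\lesssim L(q_k).
\]
By Step 2, the conditional mean of $q_{k+1}$ has norm at most $CA^{-1/2}\|q_k\|$. Bernstein's inequality and \eqref{eq:norms} then give, w.o.p.,
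\[
\|q_{k+1}\|\le A^{-1/3}\|q_k\|,\qquad\sum_jw_{jk}\omega_j\lesssim L(q_k).
\]
Hence $\|q_K\|\le\omega_i/n$.

Moreover, $L(q_k)\prec\Gamma\omega_i$ for all $k\le K$. Under Condition E this follows from \eqref{eq:norms}. Under Condition L it follows by induction from Lemma \ref{lem:design}, because $K$ is constant and
\[
L(q_{k+1})\le L(q_k)+\sum_jw_{jk}L(x_j)\prec L(q_k).
\]

\noindent{\bf Step 4} (Conclusion). These bounds hold w.o.p.\ for all $2n$ choices of $q_0$. For every $\Delta$,
\begin{align*}
\pm x_i'\Delta&=\sum_{j,k}w_{jk}s_jx_j'\Delta+q_K'\Delta\\
&\le\sum_{j,k}w_{jk}\nu_j+\Big(\max_j\sum_kw_{jk}\Big)\cE(\Delta)+\frac{\omega_i\|\Delta\|}n .
\end{align*}
The first term is $\prec A\Gamma\eta\,\omega_i$. The second is at most $C\omega_i\cE(\Delta)/(A\eta)$. The third is at most $\omega_i\|\Delta\|_n/2$, by \eqref{eq:norms}. Dividing by $\omega_i$ and maximizing over $i$ gives \eqref{eq:growth}.
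\end{proof}

\begin{lemma}[Interpolated observations]\label{lem:interp}
For nonrandom $a_1,\dots,a_n$, on $\cA$,
\[
\sum_{j\in\cB}|a_j|\prec A^2\Gamma\eta\sum_j|a_j|\omega_j+\max_j|a_j| .
\]
\end{lemma}

\begin{proof}
Let $\mathcal G$ be the set of response vectors for which \eqref{eq:growth} holds. Fix an integer $p$ and a set $S$ of at most $p$ indices. Let $y\in\mathcal G$, let $\tilde y$ agree with $y$ outside $S$, and put $\Delta=\delta(\tilde y)-\delta(y)$.

The function $t\mapsto\rho_u(y_i-t)-\rho_u(\tilde y_i-t)$ is $1$-Lipschitz. So \eqref{eq:excess} at $y$ and the optimality of $\delta(\tilde y)$ give
\[
\cE(\Delta)\le\sum_{i\in S}|x_i'\Delta|\le p\eta\|\Delta\|_n .
\]
By \eqref{eq:growth}, $\|\Delta\|_n\le2A^2\Gamma\eta$ for large $n$.

If $S\subset\cB$ at both $y$ and $\tilde y$, then $|\tilde y_i-y_i|=|x_i'\Delta|\le2A^2\Gamma\eta\,\omega_i$ for all $i\in S$. Thus, once the responses outside $S$ are fixed, the set $\mathcal G\cap\{S\subset\cB\}$ lies in a box with these side lengths. Since the densities are bounded,
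\[
P(\mathcal G,\ S\subset\cB)\le\prod_{i\in S}\big(CA^2\Gamma\eta\,\omega_i\big).
\]
Expanding the $p$-th power and grouping equal indices, we get
\[
E\Big[1_{\mathcal G}\Big(\sum_{j\in\cB}|a_j|\Big)^p\Big]\le C_p\Big(A^2\Gamma\eta\sum_j|a_j|\omega_j+\max_j|a_j|\Big)^p .
\]
As $p$ is arbitrary, Markov's inequality and Lemma \ref{lem:growth} complete the proof.
\end{proof}

\subsection{Linearization at One Quantile Index}

\begin{lemma}[Linearization]\label{lem:lin}
Let $\lambda=n^{-2}$ and $e=\delta-H^{-1}(\UU+g)$. Then $\cA$ holds w.o.p., and for every nonrandom $\ell$,
\[
\ell'e\prec A^2\big(\eta^{1/2}\|\ell\|+\Gamma\eta L(\ell)\big).
\]
Under Condition E, also $\|e\|\prec A^2\sqrt{m\eta}$.
\end{lemma}

\begin{proof}
{\bf Step 1} (Expansion on $\cA$). Let $\lambda>0$ be arbitrary for now. Write $F_j(t_j)=F_j(z_j)+\phi_jx_j'\delta+d_j$. By S.2, $|d_j|\lesssim A^2\eta\,\omega_j$ on $\cA$. Equation \eqref{eq:foc} becomes
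\begin{equation}\label{eq:expand}
(1+\lambda)H\delta=\UU+g-\mu-\sum_jx_j(\xi_j+b_j+d_j).
\end{equation}
Let $a_j$ be nonrandom, with $\sum_ja_j^2\lesssim1$ and $\max_j|a_j|\lesssim\eta$. Apply Lemma \ref{lem:wald}(b) with $\theta_j=\pm a_j\eta^{-1/2}$. On $\cA$ we have $\sum_j\theta_j^2|F_j(t_j)-u|\lesssim A$. So Markov's inequality gives, on $\cA$,
\begin{equation}\label{eq:fluct}
\sum_ja_j(\xi_j+b_j)\prec A\eta^{1/2}+\sum_{j\in\cB}|a_j| .
\end{equation}
Take $a_j=x_j'H^{-1}\ell/\|\ell\|$ and use Lemma \ref{lem:interp}. The terms $\mu$ and $d_j$ in \eqref{eq:expand} contribute $\prec A^2\Gamma\eta L(\ell)$, by \eqref{eq:norms} and Lemma \ref{lem:design}. Hence, on $\cA$,
\begin{equation}\label{eq:onA}
\ell'\big((1+\lambda)\delta-H^{-1}(\UU+g)\big)\prec A^2\big(\eta^{1/2}\|\ell\|+\Gamma\eta L(\ell)\big).
\end{equation}

\noindent{\bf Step 2} (Continuity argument). Since the design is fixed, we may take $\ell=x_i$ in \eqref{eq:onA}. The right side is then $\prec A^2(\eta^{1/2}+\Gamma^2\eta)\omega_i\lesssim\omega_i$. Hoeffding's inequality gives $\|H^{-1}(\UU+g)\|_n\prec1$. So, for each $\lambda$, the following implication holds w.o.p.:
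\begin{equation}\label{eq:boot}
\|\delta_\lambda\|_n\le A\quad\Longrightarrow\quad\|\delta_\lambda\|_n\le A/2 .
\end{equation}
It therefore holds simultaneously on a grid of mesh $n^{-6}$ in $[n^{-2},n^2]$ that contains both endpoints.

By \eqref{eq:foc}, $\|\delta_\lambda\|\lesssim n/\lambda$. Monotonicity of the subdifferential gives, on this interval,
\[
\|\delta_\lambda-\delta_{\lambda'}\|\lesssim|\lambda-\lambda'|\,\|\delta_{\lambda'}\|/\lambda\lesssim n^5|\lambda-\lambda'| .
\]
Thus the premise of \eqref{eq:boot} holds at $\lambda=n^2$, and its conclusion at one grid point implies its premise at the next. So $\cA$ holds w.o.p.\ at $\lambda=n^{-2}$. There $\|\lambda\delta\|\le\eta$, and \eqref{eq:onA} gives the bound on $\ell'e$.

\noindent{\bf Step 3} (Euclidean norm). Assume Condition E. Almost surely $|\cB|\le m$, because any $m+1$ interpolated responses lie in a fixed proper affine subspace. Apply \eqref{eq:fluct} with $a_j$ equal to each coordinate of $x_j$ in turn. This gives
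\[
\Big\|\sum_jx_j(\xi_j+b_j)\Big\|\prec A\sqrt{m\eta}+\sum_{j\in\cB}\|x_j\|\le A\sqrt{m\eta}+m\eta .
\]
Also $\|\sum_jx_jd_j\|\lesssim(\sum_jd_j^2)^{1/2}\lesssim A^2\sqrt m\,\eta$ and $\|\mu\|\prec\sqrt m\,\eta$. Since $m\eta\le1$, the last claim follows from \eqref{eq:expand}.
\end{proof}

\subsection{Proofs of Theorems \ref{thm:piv}--\ref{thm:euc}}\label{sec:final}
Choose an $n^{-2}$-net of $\cU$ with $O(n^2)$ points. The preceding lemmas hold simultaneously at all its points. Let $u_0$ be one of them, and let $u\in\cU$ satisfy $|u-u_0|\le n^{-2}$. Define $\delta$, $H$, $g$ and $\Phi_\lambda$ at $u_0$, with $\lambda=n^{-2}$. All bounds below are uniform over such $u$.

\noindent{\bf Step 1} (All minimizers are close to $\delta$). In the variable $v=\sqrt n(b-\beta(u_0))$, the criterion defining $\hat\beta(u)$ or $\hat\beta^*(u)$ equals $\Phi_0(v)-\sum_ia_ix_i'v$, up to a constant. Here
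\[
\sum_i|a_i|\le2/n+\#\{i:|U_i^*-u_0|\le n^{-2}\}\prec1 .
\]
By \eqref{eq:excess}, the increment of this criterion from $\delta$ to $\delta+\Delta$ is at least
\[
\cE(\Delta)-\lambda\delta'H\Delta-\sum_ia_ix_i'\Delta\ge\cE(\Delta)-A^{1/2}\eta\|\Delta\|_n ,
\]
w.o.p.\ for all $\Delta$. By \eqref{eq:growth}, this is positive whenever $\|\Delta\|_n>2A^2\Gamma\eta$. So minimizers exist, and each is $\delta+\Delta$ with $\|\Delta\|_n\le2A^2\Gamma\eta$. By \eqref{eq:norms}, $|\ell'\Delta|\lesssim A^2\Gamma\eta L(\ell)$. Under Condition E, also $\|\Delta\|\lesssim A^2m\eta$.

\noindent{\bf Step 2} (Changing the index). By S.2, $\|J^{-1}(u)-J^{-1}(u_0)\|\lesssim n^{-2}$. Let $v=\beta(u)-\beta(u_0)$. Subtracting the two population first-order conditions and multiplying by $v$ gives
\[
cE[(Z'v)^2]\le|u-u_0|\,E|Z'v|,
\]
so $\|v\|\lesssim n^{-2}$. The number of $U_i$ within $n^{-2}$ of $u_0$ is $\prec1$, so $\|\UU(u)-\UU(u_0)\|\prec\eta$. Also $\|\UU(u)\|\le n\eta$, and the same two bounds hold for $\UU^*$. Replacing $u_0$ by $u$ in $\sqrt n\beta$, $J^{-1}\UU$ and $J^{-1}\UU^*$ thus changes each of them by $\prec\eta$ in Euclidean norm.

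\noindent{\bf Step 3} (Conclusion). Hoeffding's inequality, given the design, yields at $u_0$
\[
\ell'(H^{-1}-J^{-1})(\UU+g)\prec\eta\|\ell\| .
\]
Applied to each coordinate, it shows that the Euclidean norm of this vector is $\prec\sqrt m\,\eta$.

Combine these bounds with Lemmas \ref{lem:design} and \ref{lem:lin}, and recall that $\tau$ is arbitrarily small. The case $g=0$ proves Theorem \ref{thm:piv}. Subtracting it from the case $g=\UU^*$ proves Theorem \ref{thm:boot}. Theorem \ref{thm:gauss} follows from Theorem \ref{thm:piv} and Lemma \ref{lem:gauss} below, applied to the vectors $J^{-1}(u_0)\ell$. The Euclidean bounds give Theorem \ref{thm:euc} in the same way, with Lemma \ref{lem:gauss} applied to the $m$ coordinate vectors. \qed

\section{Proofs for Section \ref{sec:func}}

\begin{proof}[Proof of Theorem \ref{thm:t}]
Applying \eqref{eq:main} to coordinate vectors gives $\sup_u\|r(u)\|\prec n$. So by U.1 and U.2, each remainder in Theorems \ref{thm:piv}--\ref{thm:gauss} satisfies
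\[
\sup_I|\ell(w)'r(u)|/\|\ell(w)\|\prec n^{-\varepsilon/2}.
\]
We have $\sqrt n\,\sigma\asymp\|\ell(w)\|$. Hoeffding's inequality on the nets gives $\sup_I(|t_{\UU}|+|t_{\UU^*}|)\prec1$. In view of U.3, it remains to show that $\sup_I|\hat\sigma/\sigma-1|\prec n^{-\varepsilon}$.

By Section \ref{sec:final}, w.o.p.\ $|Z_i'\hat\beta(u)-Q(u_0,X_i)|\le2A\eta$ for all $i$ and all $u$ within $n^{-2}$ of $u_0$. Hence $\hat J(u)$ lies, in the semidefinite order, between the two matrices
\[
\frac1{2h}\sum_i1\{|Y_i-Q(u_0,X_i)|\le h\pm2A\eta\}\,x_ix_i' .
\]
Their means are $J(u_0)+O(h+A\eta/h)$. By Bernstein's inequality, they differ from their means by $\prec\eta/h$. As $\tau$ is arbitrary, U.4 gives $\sup_u\|\hat J(u)-J(u)\|\prec n^{-\varepsilon}$. Together with $\|\hat\Sigma-\Sigma\|\prec\eta$, this proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:band}]
Let $V$, $V^*$, $V_0$ and $V_0^*$ be the suprema over $I$ of $|t|$, $|t^*|$, $|t_{\UU}|$ and $|t_{\UU^*}|$. Let $\Psi$ be the distribution function of $V_0$ given the design. It is also the distribution function of $V_0^*$ given the data.

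With overwhelming probability, $V_0$ is within $n^{-\varepsilon/3}$ of the maximum of $|t_G|$ over $n^{O(1)}$ nonrandom points of $I$. Given the design, these are Gaussian variables with variances of order one. By Nazarov's inequality \cite[Lemma A.1]{CCK}, such a maximum falls in any interval of length $a$ with probability $O(a\sqrt{\log n})$. Therefore
\[
\sup_z\big(\Psi(z+n^{-\varepsilon/3})-\Psi(z-n^{-\varepsilon/3})\big)=o_P(1).
\]
In particular, $\Psi(V_0)$ converges in law to the uniform distribution.

Let $\Psi^*$ be the distribution function of $V^*$ given the data. Theorem \ref{thm:t}, Markov's inequality and the last display give $\sup|\Psi^*-\Psi|=o_P(1)$. They also show that $\Psi^*(V)$ and $\Psi^*(V-)$ both equal $\Psi(V_0)+o_P(1)$. The theorem follows from
\[
\{\Psi^*(V)<1-\alpha\}\subset\{V\le k^*\}\subset\{\Psi^*(V-)\le1-\alpha\}.\qedhere
\]
\end{proof}

\section{A Lemma on Gaussian Approximation of the Pivotal Process}

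\begin{lemma}[Directional Gaussian coupling]\label{lem:gauss}
Under Condition S and either Condition L or Condition E, there is a process $G$ with the conditional law stated in Theorem \ref{thm:gauss} such that, for every nonrandom $a$,
\[
\sup_{0\le u\le1}|a'(\UU(u)-G(u))|\prec\eta^{1/2}\|a\| .
\]
\end{lemma}

\begin{proof}
Condition on the design. For the bounds we may assume $\|\hat\Sigma\|\lesssim1$. We construct $(U_i)_{i\le n}$ and $G$ jointly, and measurably in the design. Drawing $G$ from its conditional law given $(X_i,U_i)_{i\le n}$ then transfers it to the original space.

\noindent{\bf Step 1} (Dyadic expansion). Let $B_{il}$, for $i\le n$ and $l\ge0$, be independent Brownian motions. Let $T_{il}$ be their exit times from $(-1,1)$. Define $U_i$ by taking its successive binary digits to be $(1+B_{il}(T_{il}))/2$.

For a dyadic interval $D$ of length $2^{-l}$, let $h_D$ be the tent function on $D$ with height $1/2$, and put
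\[
S_D(t)=\sum_ix_i1\{U_i\in D\}B_{il}(t\wedge T_{il}).
\]
Induction on the level shows that $\UU(u)=\sum_Dh_D(u)S_D(\infty)$ almost surely at dyadic $u$.

\noindent{\bf Step 2} (Embedding). Given the Brownian motions of the earlier levels, the $S_D$ of level $l$ are orthogonal continuous martingales. Their covariation densities are
\[
V_D(t)=\sum_ix_ix_i'1\{U_i\in D,\ T_{il}>t\}.
\]
Let $\Pi_D(t)$ be the projection onto the range of $V_D(t)$, and let $\tilde W_D$ be further independent Brownian motions in $\RR^m$. Using the pseudo-inverse, set
\[
dW_D=(V_D^+)^{1/2}dS_D+(\mathrm{Id}-\Pi_D)\,d\tilde W_D .
\]
By L\'evy's characterization, applied level by level, the $W_D$ are independent standard Brownian motions. Moreover $dS_D=V_D^{1/2}dW_D$.

Since $E[T_{il}]=1$, the vectors $G_D=\int_0^\infty(EV_D(t))^{1/2}dW_D(t)$ are independent with laws $N(0,2^{-l}\hat\Sigma)$. So $G=\sum_Dh_DG_D$ is L\'evy's construction of a Brownian bridge with the required covariance.

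\noindent{\bf Step 3} (Error bound). Positive semidefinite matrices satisfy $\|V^{1/2}-\tilde V^{1/2}\|^2\le\|V-\tilde V\|$. Hence $a'(S_D(\infty)-G_D)$ is the terminal value of a continuous martingale with quadratic variation at most
\[
\|a\|^2\int_0^\infty\|V_D(t)-EV_D(t)\|\,dt .
\]
For each fixed $p$, the $L^p$ norm of the integrand is $O(\eta\log n)$, by the matrix Bernstein inequality. It is also $O((ne^{-t})^{1/p})$, by the exponential tail of the exit times. Split the integral at $t=\log^2n$. The inequalities of Minkowski and Markov show that it is $\prec\eta$. The exponential martingale inequality then gives
\[
a'(S_D(\infty)-G_D)\prec\eta^{1/2}\|a\|.
\]

At a dyadic point of level $\lceil3\log_2n\rceil$, only $O(\log n)$ tent functions are nonzero. This proves the bound at all such points. Between consecutive points, $\UU$ oscillates by $\prec\eta$ and $G$ by $\prec\sqrt m\,n^{-3/2}$ in Euclidean norm. The lemma follows.
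\end{proof}

\end{document}
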